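\documentclass[twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ot}{\tilde O}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\Mat}{\mathsf{Mat}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\meas}{meas}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Products in Group Rings of Polynomial Growth\\ by Approximate Evaluation and Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In characteristic zero, products of differential operators and products of matrices have the same complexity. We prove an equivalence of this kind for the integral group ring of every finitely generated group of polynomial growth. These rings include the rings of $q$-commuting Laurent polynomials with indeterminate parameters. Suppose that balls of radius $n$ have about $n^D$ elements. Then multiplying two elements supported in such a ball, with coefficients of $O(\log n)$ bits, is equivalent up to factors $n^\varepsilon$ to $n^{D-2\kappa}$ independent products of integer matrices of size $n^\kappa$. The number $\kappa\le D/2$ is determined by the largest pair of commuting subgroups. This yields the exponent $D+(\omega-2)\kappa$, which is optimal unless integer matrices can be multiplied with exponent below $\omega$. All bounds and reductions are for non-uniform Boolean circuits.
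\end{abstract}

\noindent{\bf Categories and Subject Descriptors:} I.1.2 Algebraic Algorithms

\noindent{\bf General Terms:} Algorithms, Theory

\section{Introduction}

The Fast Fourier Transform multiplies Laurent polynomials in a fixed number of commuting variables in softly linear time. In other words, it computes convolutions on balls of the group $\bZ^r$. For a finite noncommutative group $G$, convolution takes $O(|G|^{\omega/2+\varepsilon})$ operations \cite{Umans}, where $\omega$ is the exponent of matrix multiplication.

Less is known about noncommutative rings of infinite rank. Van der Hoeven \cite{vdH} reduced products of differential operators in characteristic zero to matrix products. Bostan, Chyzak and Le Roux \cite{BCL} proved the converse, and showed that the problem becomes softly linear in small characteristic, where the ring has a large commutative subring. Among their next targets they listed $q$-recurrences and skew polynomials in several variables. Later work treats unbalanced degrees, shifts and dilations \cite{BBH}, and cyclic extensions \cite{CL,CY}.

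Evaluation and interpolation need modules on which an operator with $N$ coefficients is described by about $N$ matrix entries. Such modules do not always exist. Take $k\ge3$ invertible variables with $X_iX_j=q_{ij}X_jX_i$ and multiplicatively independent $q_{ij}$. Every nonzero module has Gelfand--Kirillov dimension at least $k-1$ \cite{MP}. So operators of degree $n$ act on spaces of dimension $n^{k-1}$, whereas the method asks for $n^{k/2}$.

With the $q_{ij}$ as indeterminates, this ring is the group ring of a free nilpotent group of class~2. More generally, the group ring of a finitely generated torsion-free nilpotent group is a ring of Laurent polynomials whose variables commute up to monomials. By Gromov's theorem \cite{Gromov}, these groups are, up to finite index, all the groups of polynomial growth.

This article determines the complexity of the product in all these rings, relative to that of matrices. Let $\Gamma$ have growth degree $D$, let $\mu$ be the largest sum of the degrees of two commuting subgroups, and put
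\[
\kappa=D-\mu/2 .
\]
We prove in \S\ref{sec:equiv} that the product in radius $n$ and a batch of $n^{D-2\kappa}$ matrix products of size $n^\kappa$ reduce to each other. The coefficients are integers of logarithmic length, and the model is that of non-uniform Boolean circuits. Hence the product costs $O(n^{D+(\omega-2)\kappa+\varepsilon})$. For inputs with $N$ coefficients this is at most $N^{\omega/2+\varepsilon}$, so at most $N^{9/8+\varepsilon}$ by the recent bound $\omega\le9/4$ \cite{OpenAI}. A smaller exponent, for any one group that is not virtually abelian, would give integer matrix multiplication with exponent below $\omega$. We know of no earlier bound $N^{\omega/2+\varepsilon}$ for this class of groups.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|cc|cc|c}
Group & $D$ & $\kappa$ & Naive & FFT & New\\ \hline
Heisenberg & 4 & 1 & 8 & 5 & $2+\omega$\\
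$UT_4(\bZ)$ & 10 & 2 & 20 & 12 & $6+2\omega$\\
$F_3$ & 9 & $3/2$ & 18 & 11 & $6+3\omega/2$\\
$F_k$ & $k^2$ & $k/2$ & $2k^2$ & $k^2{+}k{-}1$ & $k^2{-}k{+}k\omega/2$
\end{tabular}
\caption{\label{tab}Exponent of $n$ for a product in radius $n$. Here $F_k$ is free nilpotent of class 2 on $k$ generators.}
\end{table}

Table~\ref{tab} compares the new exponent with those of the methods of \S\ref{sec:naive}. In the first row, the upper bound also follows from known techniques. For groups of class 2, the number $2\kappa$ turns out to be the \emph{noncommutative} rank of the commutator forms (\S\ref{ssec:consequences}).

Our algorithm evaluates and interpolates, but only approximately. One step (\S\ref{sec:eval}) is a Fourier transform along a nearly central element. As in \cite{vdH,BCL}, it turns the factors into banded matrices. Their entries lie in a smaller piece of the group ring, where the step is applied again. After a bounded number of steps, scalar matrices remain; we find their size in \S\ref{sec:size}. The errors are so small that rounding gives the exact product, as in \cite{SS}.

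Several ideas are borrowed. The recursion is an approximate form of the Clifford theory behind Baum's transform \cite{Baum}, with Bohr sets in place of subgroups as in \cite{Bourgain}. Finding a central element as a shortest vector is a classical argument, prominent in \cite{BGT}. Gaussian windows and local interpolation come from numerical transforms \cite{DR,CDY}. The size of the matrices is obtained from the non-divergence theorem of Kleinbock and Margulis \cite{KM}, with submodularity arguments modelled on \cite{ABRS,Saxce}. The number $\mu$ is an analogue of the Chermak--Delgado measure of a finite group \cite{CD}.

\paragraph{Balls and degrees.}
Throughout, $\Gamma$ is a fixed infinite, finitely generated group of polynomial growth, and $B_n$ is its ball of radius $n$ for a fixed word metric. The \emph{degree} of a subgroup $H$ is
\[
\deg H=\limsup_{n\to\infty}\frac{\log\#(H\cap B_n)}{\log n}.
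\]
We set $D=\deg\Gamma$, so that $\#B_n=\Theta(n^D)$. The number $\mu$ is the maximum of $\deg H+\deg H'$ over the subgroups $H,H'$ that commute elementwise. Thus $D\le\mu\le2D$.

Elements of $\bC[\Gamma]$ are viewed as functions on $\Gamma$. We write $\tr f=f(1)$ and $f^*(y)=\overline{f(y^{-1})}$.

\paragraph{Complexity measures.}
Problem $\Conv(n)$ is to multiply two elements of $\bZ[\Gamma]$ supported in $B_n$. Problem $\Mat(n)$ is to multiply $\lceil n^{D-2\kappa}\rceil$ independent pairs of integer matrices of size $\lceil n^\kappa\rceil$. In both, the input integers have absolute value at most $n$. One problem \emph{reduces} to the other if, for every $\varepsilon>0$, it has Boolean circuits with $O(n^{D+\varepsilon})$ ordinary gates and $O(n^\varepsilon)$ gates that solve the other problem. Circuits are non-uniform: data that depend only on $\Gamma$, $n$ and $\varepsilon$ are built in. The exponent $\omega$ is that of characteristic zero.

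Let $n$ be large and $\ell=\lceil\log n\rceil$. We write $x=\Ot(y)$ or $x\lesssim y$ if $x=O(\ell^Cy)$ for a constant $C$, and $x\approx y$ if $x\lesssim y\lesssim x$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, and $\doteq$ denotes equality up to a negligible error. The sign $\equiv$ denotes congruence modulo~1, so $x\equiv O(y)$ means that $x$ is within $O(y)$ of an integer. Finally, $e(x)=\exp(2\pi\sqrt{-1}\,x)$.

We describe circuits as working on complex numbers. Their linear parts are products of boundedly many sparse matrices with entries $n^{O(1)}$ and of blocks of discrete Fourier transforms (DFTs). So fixed-point arithmetic with $\ell^2$ bits causes only negligible errors, an operation (``op'') costs $\Ot(1)$ gates, and transposing a linear part preserves its cost. A DFT of length $Z$ takes $\Ot(Z)$ ops. By bilinearity, an instance of either problem with complex entries of $\Ot(1)$ bits splits into $\Ot(1)$ integer instances.

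\paragraph{Useful results.}
For a lattice $\Lambda$ in a normed space, $\Lambda(R)$ is its set of vectors of norm at most $R$. Quotients by primitive sublattices carry the quotient norm. Parts (a)--(c) below are standard geometry of numbers \cite{Cassels}. For (d), choose points that maximize the evaluation determinant and use Cramer's rule.

\begin{lemma}\label{lem:tools}
Let $\Lambda$ be a normed lattice of bounded rank.

\emph{(a)} It has a basis with $\|\sum x_ib_i\|=\Theta(\max|x_i|\,\|b_i\|)$. For $\theta\ge1$, the ball $\Lambda(\theta R)$ is covered by $O(\theta^{O(1)})$ translates of $\Lambda(R)$. A sublattice $P$ has $\Theta(\#\Lambda(R)/\#P(R))$ cosets that meet $\Lambda(R)$. A real function that is additive on $\Lambda(R)$ agrees with a linear form on a ball of radius $\Omega(R)$.

\emph{(b)} If $z$ is a shortest nonzero vector, the nonzero vectors of $\Lambda/\bZ z$ have norm at least $\|z\|/2$.

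\emph{(c)} Let the norm be Euclidean. For a rational subspace $W$, let $\cov W$ be the covolume of $W\cap\Lambda$, with $\cov0=1$. Then $\#\Lambda(1)$, $\sum_{x\in\Lambda}\exp(-\pi\|x\|^2)$ and $\max_W1/\cov W$ agree up to constant factors, and
\[
\cov(W\cap W')\cov(W+W')\le\cov W\cov W'.
\]

\emph{(d)} For a $q$-dimensional space of functions on a finite set, there are $q$ points $x_\alpha$ and functions $|\lambda_\alpha|\le1$ such that $Q=\sum_\alpha Q(x_\alpha)\lambda_\alpha$ for all $Q$ in the space.
\end{lemma}

\section{Naive algorithms}\label{sec:naive}

We recall what standard methods give when $\Gamma$ is torsion-free and nilpotent.

\paragraph{Expansion and FFT along a subgroup.}
Expanding the product takes $O(n^{2D})$ ops. If $A$ is an abelian subgroup of degree $\alpha$, write the factors as $\sum_xxf_x$ and $\sum_yf'_yy$ with $f_x,f'_y\in\bZ[A]$. Each sum has $O(n^{D-\alpha})$ terms, and each commutative product $f_xf'_y$ costs $\Ot(n^\alpha)$. The total $\Ot(n^{2D-\alpha})$ is the column ``FFT'' of Table~\ref{tab}.

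\paragraph{Quotients and modules.}
One may apply Baum's transform \cite{Baum} in a finite quotient into which $B_{2n}$ injects. Such quotients are too large: for the Heisenberg group they have $\Omega(n^6)$ elements \cite{BS}. For that particular group, one can instead specialize $q$ at $O(n^2)$ points and use the $q$-analogue of van der Hoeven's algorithm \cite{BBH}, which gives the exponent $2+\omega$. As explained above, the modules needed for this are missing already for $F_3$.

\section{Approximate evaluation}\label{sec:eval}

\subsection{Coordinates}\label{ssec:coord}

By \cite{Gromov} and Malcev's theory \cite[Ch.~5]{CG}, $\Gamma$ has a subgroup of finite index of the form $\exp(cL)$. Here $L\simeq\bZ^r$ is a lattice, closed under the bracket, in a rational nilpotent Lie algebra $\fg$. Its basis is adapted to the lower central series $\fg=\fg_1\supset\fg_2\supset\cdots$. The integer $c$ can be taken divisible by all denominators in the Baker--Campbell--Hausdorff and exponential series, truncated at the class of $\fg$.

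Passing to this subgroup does not change $D$ or $\mu$. Splitting the factors along cosets reduces a product in $\bZ[\Gamma]$ to $O(1)$ products in the subgroup. Likewise, a ball of radius $\Ot(n)$ is covered by $\Ot(1)$ left, or right, translates of $B_n$, so a product in radius $\Ot(n)$ reduces to $\Conv(n)$. We may therefore assume that $\Gamma=\exp(cL)$.

For $a,p\in L$, put $g(a)=\exp(ca)$ and $h(p)=g(cp)$. By the choice of $c$,
\begin{equation}\label{eq:bch}
\begin{aligned}
g(a)g(a')&=g(a*a'),\quad a*a'=a+a'+[\cdots],\\
h(p)h(p')&=h(p+p'+c\,[\cdots]),\\
g(a)h(p)g(a)^{-1}&=h(A_ap),\quad A_ap=p+c\,[a,p+p_1].
\end{aligned}
\end{equation}
Here $[\cdots]$ is an integer combination of iterated brackets of the two arguments, and $p_1$ is an integer combination of $[a,p],[a,[a,p]],\dots$

Let $s_i$ be the largest $j$ such that the $i$th basis vector lies in $\fg_j$. With $\bar n=n\ell$, give $L$ the Euclidean norm $|x|^2=\sum x_i^2/\bar n^{2s_i}$. Then $|[x,y]|=O(|x|\,|y|)$. By \cite{Bass,Guivarch}, $D=\sum s_i$ and
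\[
B_{2n}\subset g\bigl(L(O(1/\ell))\bigr),\qquad g(L(1))\subset B_{O(\bar n)}.
\]
We put $N=\#L(1)\approx n^D$.

For a rational subspace $V$, let $\deg V=\sum_j\dim(V\cap\fg_j)$. For fixed $V$, the lattice $V\cap L$ has $\Theta(\bar n^{\deg V})$ points in the unit ball and covolume $\Theta(\bar n^{-\deg V})$. Logarithms of commuting subgroups span commuting subspaces, and commuting subspaces generate commuting subgroups. Hence
\[
\mu=\max\{\deg V+\deg V':[V,V']=0\}.
\]

\subsection{Frames}

Fix a small $\delta>0$. Implied constants may depend on $\Gamma$, on $\delta$ and on the level $m$ below, but not on $n$, on the frame or on the input. The exception is $O(\delta)$ in an exponent, where the constant depends only on $\Gamma$. The numbers $1=\rho_0\le\rho_1\le\cdots$ are powers of $\ell$, to be chosen in \S\ref{ssec:step}.

A frame records the directions $z_i$ along which a Fourier transform has been taken, and the frequencies $t(z_i)$ that were selected. Formally, a \emph{frame} of level $m$ consists of:
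\begin{itemize}
\item the lattice $\Lambda=L\times\bZ^m$, with real linear forms $\varphi_1,\dots,\varphi_m$ such that $\varphi_i(x,j_1,\dots,j_m)+j_i$ depends only on $x,j_1,\dots,j_{i-1}$;
\item integers $Z_1,\dots,Z_m\ge n^\delta$;
\item a primitive sublattice $P\subset\Lambda$ with basis $z_1,\dots,z_m$, and a real linear form $t$ on $P$.
\end{itemize}
The norm of $a=(x,j_1,\dots,j_m)$ is
\[
\|a\|=\max\bigl(|x|,\ \max_iZ_i|\varphi_i(a)|/\rho_i\bigr).
\]
A nonzero vector with $x=0$ has norm at least $n^\delta/\rho_m$. So the projection to $L$ is injective on $\Lambda(n^{\delta/2})$, and we identify this ball with its image. We require two conditions, in which $\gamma>0$ is a small constant depending on $m$.
\begin{itemize}
\item[(F1)] $\|\sum k_iz_i\|=\Theta(\max|k_i|/Z_i)$, and the nonzero vectors of $\Lambda/P$ have norm $\Omega(1/Z_i)$ for every $i$.
\item[(F2)] For $a,a'\in\Lambda(\gamma)$, we have $[a,a']\in\Lambda(O(\|a\|\,\|a'\|))$, $[a,z_i]\in P$ and $c\,t([a,z_i])\equiv\varphi_i(a)$.
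\end{itemize}
The \emph{root} is the frame of level 0, with $\Lambda=L$ and $P=0$.

We extend the brackets $[a,z_i]$ linearly to all of $P$. For $a\in\Lambda(\gamma)$ or $a\in P$, and $p=\sum k_iz_i$, this gives $[a,p]\in P$ with
\begin{equation}\label{eq:bracket}
\begin{aligned}
\|[a,p]\|&=O(\|a\|\,\|p\|),\\
c\,t([a,p])&\equiv\textstyle\sum k_i\varphi_i(a)=O(\rho_m\|a\|\,\|p\|).
\end{aligned}
\end{equation}

The \emph{volume} of a frame is $v=\#\Lambda(1)/\#P(1)$. A frame is \emph{terminal} if $\Lambda/P$ has no nonzero vector of norm at most $n^{-\delta}$. Since $\Lambda/P$ has rank $r$, a terminal frame has $v=O(n^{r\delta})$. Since $\#P(1)=\Theta(\prod Z_i)$ is at most $N$, there is no frame of level $\lfloor D/\delta\rfloor+1$. So all levels are bounded.

\begin{lemma}\label{lem:child}
A non-terminal frame admits $z\in\Lambda$, an integer $Z\ge n^\delta$ and a real linear form $\psi$ on $\Lambda$ with the following properties. Put $P^+=P\oplus\bZ z$, and let $a,a'$ have norm below a suitable constant.

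\emph{(a)} $\|p+kz\|=\Theta(\|p\|+|k|/Z)$ for $p\in P$. Moreover, $[a,z]\in P$ and $\psi(a)=c\,t([a,z])$.

\emph{(b)} $\psi(p)\equiv O(\rho_m\|p\|/Z)$ for $p\in P^+$, and $\psi([a,a'])\equiv O(\rho_m\|a\|\,\|a'\|/Z)$.

\emph{(c)} For every real $b$, there is a frame of level $m+1$ with $\Lambda'=\Lambda\times\bZ$, $\varphi_{m+1}(a,j)=\psi(a)-j$ and $Z_{m+1}=Z$. Its sublattice is a lift of $P^+$, on which the old and new norms are equivalent, and its linear form is
\[
t_b(p+kz)=t(p)+kb .
\]
We call it the \emph{child} $b$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the norm of a shortest nonzero vector of $\Lambda/P$, and $Z=\lceil1/\lambda\rceil$. By (F1), $Z=O(Z_i)$ for all $i$, so this vector has a representative $z$ of norm $O(1/Z)$. The norm estimate follows from $\|p+kz\|\ge|k|\lambda$ and the triangle inequality. If $\|a\|$ is below a suitable constant, then $\|[a,z]\|<\lambda$, and so $[a,z]\in P$. The function $a\mapsto c\,t([a,z])$ is additive on this ball, and Lemma~\ref{lem:tools}(a) provides $\psi$.

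We have $\psi(z)=0$ and $\psi(z_i)=-c\,t([z,z_i])\equiv-\varphi_i(z)$, which gives the first half of (b). The second half follows from \eqref{eq:bracket} and the identity $[[a,a'],z]=[a,[a',z]]-[a',[a,z]]$.

For (c), lift each of $z_1,\dots,z_m,z$ by taking for $j$ the integer nearest to its value under $\psi$. By (b) and $\rho_{m+1}\ge\rho_m$, the lifts span a lattice $P'$ on which the two norms are equivalent. It is primitive because $P^+$ is. A vector of $\Lambda'/P'$ with nonzero image in $\Lambda/P^+$ has norm at least $\lambda/2$, by Lemma~\ref{lem:tools}(b). Any other nonzero vector is the class of some $(0,j)$ with $j\neq0$. For $p'$ in the real span of $P'$, the norm of $(0,j)+p'$ is both $\Omega(\|p'\|)$ and at least $Z/\rho_{m+1}-\|p'\|$, hence $\Omega(Z/\rho_{m+1})$. This proves (F1). The bound on brackets in (F2) follows from (b), and the rest of (F2) from (a).
\end{proof}

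Call a vector \emph{short} if its norm is $O(\ell^{-1/2})$. Let $a,a'$ be short and $p\in P^+$. By \eqref{eq:bch}, \eqref{eq:bracket} and Lemma~\ref{lem:child}, we have $\|a*a'\|=O(\|a\|+\|a'\|)$ and
\begin{align}
\psi(a*a')&\equiv\psi(a)+\psi(a')+O(\rho_m/Z),\label{eq:add}\\
t_\tau(A_ap)&\equiv t_{\tau+\psi(a)}(p)+\eta(p),\label{eq:conj}
\end{align}
where $\eta$ is a linear form with $\eta(p)=O(\rho_m\|p\|)$. Thus conjugation by $g(a)$ shifts the frequency along $z$ by $\psi(a)$.

\subsection{Windows}

All elements of $\bC[\Gamma]$ that we meet have $n^{O(1)}$ nonzero values, each of modulus $n^{O(1)}$.

A function on $P(R)$ is \emph{nearly polynomial} if it differs negligibly from a polynomial of degree $\Ot(1)$ in the coordinates. This property is preserved by sums of $n^{O(1)}$ terms, by products of two factors, and by polynomial substitutions of bounded degree. By Taylor's formula, it holds for $\exp Q$ whenever $Q$ is a polynomial of bounded degree that is $\Ot(1)$ on $P(R)$.

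An element $f\in\bC[\Gamma]$ is \emph{$t$-tame} if, for every constant $R$ and every $y\in\Gamma$, the function
\[
p\mapsto e(t(p))\,f(h(p)y)
\]
is nearly polynomial on $P(R)$. The degree bound may depend on $R$, but not on $y$. Multiplication on the right preserves tameness. We say that $f$ is \emph{adapted} to the frame if it is $t$-tame and negligible outside $g(\Lambda(O(1/\ell)))$. Every input supported in $B_{2n}$ is adapted to the root.

Now fix a non-terminal frame. The notion of $t_\tau$-tameness refers to $P^+$; it does not involve $\rho_{m+1}$. Let $w(k)$ be proportional to $\exp(-(\ell^2k/Z)^2)$ for $|k|\le Z/\ell$ and zero otherwise, positive at $0$, with $\sum w(k)^2=1/Z$. The truncation is negligible, so $w$ is nearly polynomial on any range $|k|=O(Z)$. For real $\tau$, define the \emph{window}
\[
W_\tau=\sum_kw(k)\,e(-k\tau)\,h(kz).
\]
With $\cT=\{0,1/Z,\dots,(Z-1)/Z\}$, we have exactly
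\begin{equation}\label{eq:unity}
W_\tau^*=W_\tau,\qquad\sum_{\tau\in\cT}W_\tau^2=1 .
\end{equation}

\begin{lemma}\label{lem:window}
Let $f$ be $t$-tame, let $G$ be $t_\tau$-tame, and let $a$ be short.

\emph{(a)} $W_\tau f$ is $t_\tau$-tame.

\emph{(b)} If $\tau+\psi(a)-b\equiv\Ot(1/Z)$, then $g(a)^{-1}G$ is $t_b$-tame.

\emph{(c)} There is $\Delta=\Ot(1/Z)$, depending only on the degree bounds for $G$, with the following property. The element $W_\sigma G$ is negligible unless $\sigma$ is within $\Delta$ of $\tau$ modulo 1. The value $(GW_\sigma)(g(a))$ is negligible unless $\sigma$ is within $\Delta$ of $\tau+\psi(a)$ modulo 1.
\end{lemma}

\begin{proof}
(a) Let $p'=p+kz$ range over $P^+(R)$. For an integer $i=O(Z)$, define $q_i$ by
\[
h((i-k)z)\,h(p')=h(q_i)\,h(iz).
\]
By \eqref{eq:bch}, $q_i-p$ is $c$ times an integer combination of iterated brackets of $p$, $kz$ and $iz$. By \eqref{eq:bracket}, $q_i$ lies in $P(O(1))$ and is a polynomial function of $p'$ of bounded degree. Also, $t(q_i)-t(p)$ is congruent to a polynomial in $p'$ of bounded degree and size $O(\rho_m)$. Now $e(t_\tau(p'))\,(W_\tau f)(h(p')y)$ equals
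\[
\sum_ie(i\tau)\,w(k-i)\,e\bigl(t(p)-t(q_i)\bigr)\cdot e(t(q_i))f\bigl(h(q_i)h(iz)y\bigr),
\]
and each term is nearly polynomial in $p'$.

(b) We have $(g(a)^{-1}G)(h(p)y)=G(h(A_ap)g(a)y)$. By \eqref{eq:conj}, $t_\tau(A_ap)$ is congruent to $t_b(p)$ plus a linear form of size $\Ot(\|p\|)$. The claim follows.

(c) For $y=g(a)$ we have $y\,h(-kz)=h(-kA_az)\,y$. So both a value of $W_\sigma G$ and the value $(GW_\sigma)(g(a))$ have the form $\sum_ke(k\theta)u(k)$, where $u$ is nearly polynomial on $|k|\le Z$ and vanishes for $|k|>Z/\ell$. In the first case $\theta=\tau-\sigma$. In the second, $\theta=t_\tau(A_az)-\sigma\equiv\tau+\psi(a)-\sigma+O(\rho_m/Z)$.

Replace $u$ by a polynomial $Q$ of degree $q=\Ot(1)$, and sum over $|k|\le Z/2$. Summing by parts $q+1$ times leaves only boundary terms. They are the $j$th differences of $Q$ at the two endpoints, divided by $|1-e(\theta)|^{j+1}$ in modulus, for $j\le q$. The polynomial $Q$ is negligible at the integers with $Z/4\le|k|\le Z$. By Markov's inequality, and since $q^2=o(Z)$, it is negligible on these two whole intervals, and the $j$th differences are at most $(Cq^2/Z)^j$ times a negligible quantity. So the sum is negligible as soon as $|1-e(\theta)|\ge Cq^2/Z$.
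\end{proof}

\subsection{One evaluation step}\label{ssec:step}

We now build a tree of frames, level by level. Assume that $\rho_m$ has been chosen, together with uniform bounds for the adapted elements $f$ that the inputs produce at level $m$. Consider a non-terminal frame of that level.

Choose $S=\Lambda(C/\ell)$ so that all $W_\tau fW_\sigma$ are negligible outside $g(S)$. Choose $\rho_{m+1}\ge\ell\rho_m$ so large that
\[
\Delta=\rho_{m+1}/(\ell Z)
\]
is valid in Lemma~\ref{lem:window}(c) for all $G=W_\tau f$. Define
\[
\Phi=\psi(S)+[-\Delta,\Delta]\subset\bR/\bZ,\qquad K=Z\meas\Phi .
\]
Then $W_\tau fW_\sigma$ is negligible unless $\sigma-\tau\in\Phi$. In this sense the matrix $(W_\tau fW_\sigma)_{\tau,\sigma\in\cT}$ is banded, with band $\Phi$. We cut it into blocks.

The set $\Phi$ is symmetric. By Lemma~\ref{lem:tools}(a), its sumsets $2\Phi$ and $3\Phi$ have measure $O(K/Z)$. Let $\cB$ be a maximal set of points $b$ such that the sets $b+\Phi$ are disjoint. Any translate of $\cB$ would do as well, a freedom that we use in \S\ref{ssec:sizes}. The sets $b+2\Phi$ cover $\bR/\bZ$, so $\#\cB=\Theta(Z/K)$. The children of our frame in the tree are the children $b\in\cB$. Put
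\[
I_b=\cT\cap(b+3\Phi),\qquad J_b=\cT\cap(b+\Phi).
\]
Both sets have $\Theta(K)$ elements, as $\Delta\ge1/Z$.

For each $b$ and each $\tau\in I_b$, choose $a_\tau\in\Lambda(3C/\ell)$ with
\begin{equation}\label{eq:atau}
\tau+\psi(a_\tau)-b\equiv O(\Delta),
\end{equation}
and put $u_\tau=g(a_\tau)$; the dependence on $b$ is left implicit. For $\tau,\sigma\in I_b$, define
\[
f^b_{\tau\sigma}=u_\tau^{-1}W_\tau fW_\sigma u_\sigma .
\]
Finally, assign to each $\tau\in\cT$ one point $b(\tau)\in\cB$ with $\tau\in b(\tau)+2\Phi$.

\begin{proposition}\label{prop:step}
Each $f^b_{\tau\sigma}$ is adapted to the child $b$. For adapted $f_1,f_2,f_3$,
\begin{equation}\label{eq:trace}
\tr(f_1f_2f_3)\doteq\sum_{b\in\cB}\ \sum_{\substack{\tau,\sigma,\upsilon\in I_b\\ b(\tau)=b}}\tr\bigl(f^b_{1,\tau\sigma}f^b_{2,\sigma\upsilon}f^b_{3,\upsilon\tau}\bigr).
\end{equation}
The lattice $\Lambda'$ and the volume $v'$ of the children satisfy
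\begin{equation}\label{eq:count}
\#\Lambda'(1)\approx\#\Lambda(1)/K,\qquad\#\cB\cdot K^2v'\approx v .
\end{equation}
\end{proposition}

\begin{proof}
Tameness follows from Lemma~\ref{lem:window}(a,b). The element $f^b_{\tau\sigma}$ is negligible except at points $g(x)$ with $x=(-a_\tau)*a*a_\sigma$, where $a\in S$ and $\psi(a)\equiv\sigma-\tau+O(\Delta)$. By \eqref{eq:add} and \eqref{eq:atau},
\[
\psi(x)\equiv(\tau-b)+(\sigma-\tau)+(b-\sigma)+O(\Delta)=O(\Delta).
\]
So $x\in\Lambda'(O(1/\ell))$.

For \eqref{eq:trace}, insert \eqref{eq:unity} in front of each factor, with indices $\tau,\sigma,\upsilon$, and use the cyclicity of the trace. A term is negligible unless $\sigma-\tau$ and $\upsilon-\tau$ lie in $\Phi$, and then $\tau,\sigma,\upsilon\in I_{b(\tau)}$. The factors $u_\tau,u_\sigma,u_\upsilon$ cancel.

For \eqref{eq:count}, take a maximal subset of $S$ whose values under $\psi$ are more than $\Delta$ apart modulo 1. It has $\Theta(\meas\Phi/\Delta)\approx K$ elements. The translates of $\Lambda'(O(1/\ell))$ by these elements cover $S$. The translates of $\Lambda'(1/(3\ell))$ are disjoint and lie in $\Lambda(O(1/\ell))$. Lemma~\ref{lem:tools}(a) gives the first relation. Since $\#P^+(1)=\Theta(Z\,\#P(1))$, we get $v'\approx v/(KZ)$, and the second relation follows.
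\end{proof}

The proposition supplies the uniform bounds at level $m+1$, so the tree is well defined. Its leaves are the terminal frames. For a frame $\cF$ of the tree, let $d=d(\cF)$ be the product of the numbers $K$ of its strict ancestors. As the depth is bounded, \eqref{eq:count} gives
\begin{equation}\label{eq:total}
d\approx N/\#\Lambda(1),\qquad\sum_{\cF}d^2v\lesssim N .
\end{equation}

\subsection{Cost of the step}\label{ssec:cost}

A \emph{cell} is a nonempty intersection of $\Lambda(\ell^{-1/2})$ with a coset of $cP$. There are $O(v)$ cells. If $a,a'$ lie in the same cell, then $a*(-a')\in cP$. Indeed, substitute $a=a'+cp$ in \eqref{eq:bch}; the terms without $cp$ add up to $a'*(-a')=0$. So, with $y=g(a')$, the image of the cell under $g$ consists of points $h(p)y$ with $p\in P(1)$.

Apply Lemma~\ref{lem:tools}(d) to the polynomials of the relevant degree on this set of $p$. We obtain $\Ot(1)$ points $p_\alpha$ such that every $t$-tame $f$ satisfies, on the cell,
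\begin{equation}\label{eq:interp}
f(h(p)y)\doteq\sum_\alpha\lambda_\alpha(p)\,e(t(p_\alpha-p))\,f(h(p_\alpha)y).
\end{equation}
The \emph{table} of an adapted element is the list of its values at the points $h(p_\alpha)y$ of all cells. It has $\Ot(v)$ entries, and it gives any prescribed value of the element in $\Ot(1)$ ops. At the root, the table is the list of coefficients.

In the same way, cosets of $cP^+$ cut $\Lambda(\ell^{-1/2})$ into $O(v/Z)$ \emph{large cells}. On these, \eqref{eq:interp} holds for $t_\tau$-tame elements with $t_\tau$ in place of $t$. The points $p_\alpha$ and the functions $\lambda_\alpha$ do not depend on $\tau$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\columnwidth}
\begin{center}\textsf{Split}($f$)\end{center}
\textbf{Input:} the table of an adapted element $f$.\\
\textbf{Output:} the tables of all $f^b_{\tau\sigma}$.\\[1mm]
1. For each point $x=h(p_\alpha)y$ of each large cell, read $f(h(-kz)x)$ for $|k|\le Z/\ell$.\\
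2. For each such $x$, get $(W_\tau f)(x)$ for all $\tau\in\cT$ by one DFT.\\
3. Form the entries of the output tables as linear combinations of these values.
\end{minipage}}
\caption{\label{fig:split}Evaluation along $z$.}
\end{figure}

\begin{proposition}\label{prop:split}
Algorithm \textsf{Split} in Fig.~\ref{fig:split} computes its output, up to negligible errors, in $\Ot(v)$ ops.
\end{proposition}

\begin{proof}
Steps 1 and 2 take $\Ot(Z)$ ops for each of $\Ot(v/Z)$ points. An entry of an output table is a value
\[
(W_\tau fW_\sigma)(g(a))=\sum_kw(k)e(-k\sigma)\,(W_\tau f)\bigl(g(a)h(-kz)\bigr)
\]
with $a$ short. The points $a*(-ckz)$ all lie in the coset $a+cP^+$. Those in $\Lambda(\ell^{-1/2})$ lie in one large cell, and $W_\tau f$ is negligible at the others. By \eqref{eq:interp}, the entry is a fixed combination of $\Ot(1)$ values from Step~2. By \eqref{eq:count}, there are $\Ot(v)$ entries.
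\end{proof}

\section{Size of the matrices}\label{sec:size}

We compare $d(\cF)$ with a count of nearly central elements, which depends on a linear form $\xi\in[0,1]^r$ on $L$ but not on the tree.

\subsection{Nearly central elements}

Put $\beta_\xi(x,y)=c\,\xi([x,y])$. Let $X,Y$ be normed lattices that map to $L$ and are generated by vectors of norm $O(1)$. Let $\cN_\xi(X,Y;R)$ be the number of $x\in X(R)$ for which some integer linear form $j$ on $Y$ satisfies
\[
|\beta_\xi(x,y)-j(y)|\le R\,\|y\|\quad\text{for all }y\in Y .
\]
We omit $R$ when $R=1$. The pairs $(x,j)$ are the points of a ball in the lattice $X\times Y^*$, and each $x$ has $O(1+R)^{O(1)}$ possible forms $j$. So taking $R\approx1$ changes the count only by a factor $\approx1$.

\begin{lemma}\label{lem:dual}
$\cN_\xi(X,Y)\,\#Y(1)=\Theta\bigl(\cN_\xi(Y,X)\,\#X(1)\bigr)$.
\end{lemma}

\begin{proof}
Pass to equivalent Euclidean norms. Poisson summation in $y$ turns
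\[
\sum_{x,y}\exp(-\pi\|x\|^2-\pi\|y\|^2)\,e(\beta_\xi(x,y))
\]
into $(\cov Y)^{-1}\sum_{x,j}\exp(-\pi\|x\|^2-\pi\|\beta_\xi(x,\cdot)-j\|_*^2)$. By Lemma~\ref{lem:tools}(c), this is $\Theta(\#Y(1)\,\cN_\xi(X,Y))$. Summing in $x$ instead gives the other side.
\end{proof}

We need the following case of \cite[Th.~4.1]{KM}. The hypothesis there that the functions be ``$(C,\alpha)$-good'' holds by the Remez inequality \cite{BG}.

\begin{lemma}[Kleinbock--Margulis]\label{lem:KM}
Fix a ball $B\subset\bR^r$. Let $(\phi_s)$ be square roots of nonnegative polynomials of bounded degree, indexed by a poset with chains of bounded length. Assume that $\sup_B\phi_s\ge\rho$ for all $s$, and that at each point only finitely many $\phi_s$ are less than $\rho$. Let $0<\theta<1$. Then, for a constant $\alpha>0$ and all $\xi\in B$ outside a set of measure $O(\theta^\alpha)$, there is a chain $\Sigma$ such that $\theta\rho\le\phi_s(\xi)\le\rho$ for $s\in\Sigma$, and $\phi_s(\xi)\ge\rho$ for every $s\notin\Sigma$ comparable with all of $\Sigma$.
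\end{lemma}

\begin{proposition}\label{prop:central}
We have $\cN_\xi(L,L)\gtrsim n^{\mu-D}$ for all $\xi$, and $\cN_\xi(L,L)\lesssim n^{\mu-D}$ outside a set of measure $o(1)$.
\end{proposition}

\begin{proof}
Let $V,V'$ be commuting subspaces with $\deg V+\deg V'=\mu$, and identify them with their lattices. By Lemma~\ref{lem:dual},
\[
\cN_\xi(L,L)\ge\cN_\xi(V,L)\approx\cN_\xi(L,V)\,\#V(1)/N .
\]
Since $\cN_\xi(L,V)\ge\#V'(1)$, the lower bound follows.

For the upper bound, give $L\oplus L^*$ the Euclidean norm whose square is $|x|^2+|\beta_\xi(x,\cdot)-j|_*^2$. This lattice has covolume 1. By Lemma~\ref{lem:tools}(c), it suffices to show that $\cov_\xi W\gtrsim n^{D-\mu}$ for all rational subspaces $W$, for most $\xi$. In Pl\"ucker coordinates,
\[
(\cov_\xi W)^2=\sum_I\bar n^{2\nu_I}Q_I(\xi)^2,
\]
where the $\nu_I$ are fixed integers and the $Q_I$ are integer polynomials of bounded degree that depend only on $W$. Let $\nu(W)$ be the largest $\nu_I$ with $Q_I\ne0$. On a fixed ball $B\supset[0,1]^r$, we have $\sup_B\cov_\xi W=\Omega(\bar n^{\nu(W)})$, uniformly in $W$.

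We claim that $\nu(W)\ge D-\mu$. Fixing a generic $\xi$ and letting $n\to\infty$ in Lemma~\ref{lem:tools}(c) gives
\[
\nu(W\cap W')+\nu(W+W')\le\nu(W)+\nu(W').
\]
So the minimizers of $\nu$ are closed under sums, and there is a largest one, $W_{\max}$. The function $\nu$ is invariant under $(x,j)\mapsto(x,2j)$, which rescales $\xi$. It is also invariant under $(x,j)\mapsto(x,j+\beta_\eta(x,\cdot))$ for rational $\eta$, which translates $\xi$. Hence these maps preserve $W_{\max}$. The first shows that $W_{\max}=V\oplus U$ with $V\subset\fg$ and $U\subset\fg^*$. The others show that $\beta_\eta(V,\cdot)\subset U$ for all $\eta$, that is, $V$ commutes with $V'=U^\perp$. Then $\cov_\xi W_{\max}=\cov V\cov U$, and $\cov U=\cov V'/\cov L$. Thus
\[
\nu(W_{\max})=D-\deg V-\deg V'\ge D-\mu .
\]

Apply Lemma~\ref{lem:KM} to the poset of nonzero rational subspaces, with $\theta=1/\ell$ and $\rho\le1$ a small constant times $\bar n^{D-\mu}$. For $\xi$ outside a set of measure $o(1)$, we obtain a chain $W_1\subset\dots\subset W_q$. Let $W_0=0$, and let $W_{q+1}$ be the whole space. For any $W$, the subspace $U_i=(W\cap W_{i+1})+W_i$ is comparable with the whole chain, so $\cov_\xi U_i\ge\rho/\ell$. By Lemma~\ref{lem:tools}(c),
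\[
\frac{\cov_\xi(W\cap W_{i+1})}{\cov_\xi(W\cap W_i)}\ge\frac{\cov_\xi U_i}{\cov_\xi W_i}.
\]
The right side is at least $\rho/\ell$ for $i=0$, and at least $1/\ell$ for $1\le i\le q$. Multiplying gives $\cov_\xi W\ge\rho/\ell^{2r+1}$.
\end{proof}

\subsection{Sizes in the tree}\label{ssec:sizes}

We say that $\xi$ is \emph{compatible} with a frame if $\xi(z_i)$ is within $\ell^3/Z_i$ of $t(z_i)$ modulo 1, for all $i$.

\begin{lemma}\label{lem:size}
If $\xi$ is compatible with a frame of the tree, then
\[
N/(vd^2)\lesssim\cN_\xi(L,L)\lesssim N/d^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi_i$ be the form that was used to define $\varphi_i$. Let $a$ have norm below a suitable constant in the ancestor of level $i-1$. Then $[a,z_i]=\sum_{l<i}k_lz_l$ with $k_l=O(\|a\|Z_l/Z_i)$. By compatibility,
\begin{equation}\label{eq:compat}
\beta_\xi(a,z_i)\equiv\psi_i(a)+O(\ell^3\|a\|/Z_i).
\end{equation}
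So every vector of $\Lambda(1/\ell)$ is counted by $\cN_\xi(L,P;R)$ for some $R\approx1$. Conversely, let $a$ be counted by $\cN_\xi(L,P;\eta)$, where $\eta$ is a sufficiently large negative power of $\ell$. Induction on $i$, using \eqref{eq:compat}, shows that $a$ has norm $\Ot(\eta)$ at every level. Thus $a\in\Lambda(1)$. Therefore $\cN_\xi(L,P)\approx\#\Lambda(1)$. By Lemma~\ref{lem:dual} and \eqref{eq:total},
\[
\cN_\xi(P,L)\approx\#\Lambda(1)\,\#P(1)/N\approx N/(vd^2).
\]

Since $P(1)$ embeds in $L(1)$, we have $\cN_\xi(P,L)\le\cN_\xi(L,L)$. This is the first inequality. For the second, take the vectors counted by $\cN_\xi(L,L;\eta)$. As $|z_i|=O(1/Z_i)$, the preceding argument puts them in $\Lambda(1)$, hence in $O(v)$ cosets of $P$. The difference of two of them in the same coset is counted by $\cN_\xi(P,L;2)$. So $\cN_\xi(L,L)\lesssim v\,\cN_\xi(P,L)$.
\end{proof}

\begin{proposition}\label{prop:size}
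Every frame of the tree has $d\lesssim n^\kappa$. The sets $\cB$ can be chosen so that the leaves with $d\ge n^{\kappa-r\delta}$ satisfy $\sum d^2\gtrsim n^{D-r\delta}$.
\end{proposition}

\begin{proof}
Let $w_i$ be the weight function used with $z_i$, and attach to each frame the function
\[
F(\xi)=\prod_{i=1}^mZ_i\Bigl|\sum_kw_i(k)\,e\bigl(k(\xi(z_i)-t(z_i))\bigr)\Bigr|^2 .
\]
Because $P(1)$ embeds in $L$, only the product of the constant terms survives integration over $[0,1]^r$. So $\int F=1$. By Poisson summation for the Gaussian, $F(\xi)$ is negligible unless $\xi$ is compatible with the frame. In particular, a compatible $\xi$ exists. Lemma~\ref{lem:size} and Proposition~\ref{prop:central} give $d^2\lesssim n^{2D-\mu}=n^{2\kappa}$.

Now build the tree at random, translating each set $\cB$ by an independent uniform element of $\cT$. Walk down from the root to a leaf, choosing a uniform child at each step. Given the past, the next $z$ and $Z$ are fixed, and the next value $t(z)$ is uniform on a translate of $\cT$, or a mixture of such distributions. The new factor of $F(\xi)$ then has mean $Z\sum w(k)^2=1$. So, for each $\xi$, the value $F(\xi)$ at the final leaf has expectation 1.

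Let $\mathcal E$ be the exceptional set of Proposition~\ref{prop:central}. The expectation of $\int_{\mathcal E}F$ is $\meas\mathcal E=o(1)$. Hence, for some choice of the translations, the walk ends with probability at least $1/2$ at a leaf with $\int_{\mathcal E}F\le1/2$. Such a leaf has a compatible $\xi\notin\mathcal E$. By Lemma~\ref{lem:size} it has $d^2\gtrsim n^{2\kappa}/v\gtrsim n^{2\kappa-r\delta}$, so $d\ge n^{\kappa-r\delta}$. Finally, by \eqref{eq:count}, the walk reaches a given leaf with probability $\prod(\#\cB)^{-1}\approx d^2v/N$. Since $v=O(n^{r\delta})$, the claim follows.
\end{proof}

\section{Equivalence between products in group rings and of matrices}\label{sec:equiv}

We fix a tree as in Proposition~\ref{prop:size}.

\subsection{Product in $\bZ[\Gamma]$ reduces to matrix products}

\begin{proposition}\label{prop:upper}
$\Conv(n)$ reduces to $\Mat(n)$.
\end{proposition}

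\begin{proof}
Let $f_1,f_2,f_3$ be supported in $B_{2n}$, with coefficients bounded by $n$. Apply \textsf{Split} to them, then to all entries of the resulting matrices, and so on down to the leaves. At each step, set to zero the rows of the first factor with $b(\tau)\ne b$. By \eqref{eq:trace}, $\tr(f_1f_2f_3)$ is, up to a negligible error, a sum over the leaves of traces of products of three matrices of size $O(d)$. The entries of these matrices are adapted to the leaf. By Proposition~\ref{prop:split} and \eqref{eq:total}, all their tables are obtained in $\Ot(N)$ ops.

At a leaf, \eqref{eq:interp} expresses the trace of a product of three adapted elements as a fixed trilinear form in their tables. This form has $\Ot(v^3)$ terms, and $v=O(n^{r\delta})$. Hence
\begin{equation}\label{eq:scalar}
\tr(f_1f_2f_3)\doteq\sum_j\tr(X_jY_jU_j),
\end{equation}
where the scalar matrices $X_j,Y_j,U_j$ are linear in $f_1,f_2,f_3$ respectively. They have size $\Ot(n^\kappa)$, they have $n^{D+O(\delta)}$ entries in total, and they are computed in $n^{D+O(\delta)}$ ops.

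The coefficient of $y$ in $f_1f_2$ is $\tr(f_1f_2y^{-1})$. So the transpose of the map $f_3\mapsto(U_j)$, applied to the products $X_jY_j$, gives all these coefficients up to negligible errors. They are integers, and rounding recovers them. This is Algorithm \textsf{Mul} in Fig.~\ref{fig:mul}.

It remains to perform the products $X_jY_j$ by calls to $\Mat(n)$. Cut the largest matrices into blocks, and pad, so that all sizes are powers of 2 not exceeding $n^\kappa$. For each size $d_0$ there are at most $n^{D+O(\delta)}/d_0^2$ products. A single product of size $qd_0$ performs $q^{2-o(1)}$ products of size $d_0$, by the construction of Ruzsa and Szemer\'edi \cite{RS}. Namely, take $A\subset[1,q/3]$ of size $q^{1-o(1)}$ with no three-term progression \cite{Behrend}. For $x\le q/3$ and $a\in A$, place one pair of factors in the blocks $(x,x+a)$ and $(x+a,x+2a)$, and read their product in the block $(x,x+2a)$. With $q=\lfloor n^\kappa/d_0\rfloor$, we need $n^{D-2\kappa+O(\delta)}$ products of size at most $n^\kappa$, that is, $n^{O(\delta)}$ calls. As $\delta$ is arbitrary, this is a reduction.
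\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\columnwidth}
\begin{center}\textsf{Mul}($f_1,f_2$)\end{center}
\textbf{Input:} $f_1,f_2\in\bZ[\Gamma]$, supported in $B_n$.\\
\textbf{Output:} their product $f_1f_2$.\\[1mm]
1. Apply \textsf{Split} recursively to get the matrices $X_j$ and $Y_j$ of Eq.~\eqref{eq:scalar}.\\
2. Compute the products $X_jY_j$.\\
3. Apply the transpose of $f_3\mapsto(U_j)$ to them, and round.
\end{minipage}}
\caption{\label{fig:mul}Product in a group ring of polynomial growth.}
\end{figure}

\subsection{Matrix products reduce to product in $\bZ[\Gamma]$}

We now run the tree upwards, in order to store many matrices in one element of $\bC[\Gamma]$.

Attach to each frame an element $E$, as follows. At the root $E=1$, and at the child $b$ it is $W_bEW_b$. By induction, $E$ has the form $MM^*$ and is supported in $h(P(O(1/\ell)))$. It is adapted, by Lemma~\ref{lem:window}(a). The supports of $E$ and of $W_b^2$ meet only in the identity, so $\tr(W_bEW_b)=\tr(E)/Z$. By Jensen's inequality for the spectral measure of $E$,
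\begin{equation}\label{eq:E}
\tr(E^3)\ge(\tr E)^3=\prod Z_i^{-3}\ge n^{-O(1)}.
\end{equation}

Choose subsets $J_b^\circ\subset J_b$, possibly empty, at all inner frames. The sets $J_b$ of a given frame are disjoint, so an index $\tau$ determines $b$. An \emph{encoding} at a leaf is an element $xE$ with $|x|\le n^{O(1)}$. An encoding at an inner frame is an element
\begin{equation}\label{eq:encode}
f=\sum_b\sum_{\tau,\sigma\in J_b^\circ}u_\tau F_{\tau\sigma}u_\sigma^{-1},
\end{equation}
where each $F_{\tau\sigma}$ is an encoding at the child $b$. An encoding at the root thus stores one square matrix $X_\cF$ for each leaf $\cF$. Its rows and columns are indexed by the product of the sets $J_b^\circ$ on the path to $\cF$. The adjoint of an encoding is an encoding.

\begin{lemma}\label{lem:encode}
Encodings are adapted, with bounds that do not depend on the sets $J_b^\circ$. The coefficients of an encoding at the root can be computed from the matrices $X_\cF$ in $\Ot(N)$ ops, up to negligible errors.
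\end{lemma}

\begin{proof}
We use induction from the leaves. By Lemma~\ref{lem:window}(b) with $a=-a_\tau$, the element $u_\tau F_{\tau\sigma}$ is $t_\tau$-tame. So is
\[
G_\tau=\sum_\sigma u_\tau F_{\tau\sigma}u_\sigma^{-1}.
\]
Restricting from $P^+$ to $P$ shows that $f=\sum_\tau G_\tau$ is $t$-tame. The condition on the support is clear.

Define tables as in \S\ref{ssec:cost}, with the degree bounds just obtained. Let $a$ be short. The term of index $\sigma$ in $G_\tau(g(a))$ is negligible unless $(-a_\tau)*a*a_\sigma$ lies in $\Lambda'(O(1/\ell))$. By \eqref{eq:add} and \eqref{eq:atau}, this forces $\sigma\equiv\tau+\psi(a)+O(\Delta)$, which leaves $\Ot(1)$ indices $\sigma$. So the values $G_\tau(h(p_\alpha)y)$, for all $\tau$ and all points $p_\alpha$ of all large cells, cost $\Ot(v)$ ops. On a large cell, for $p=p_0+kz$ with $p_0\in P$, Eq.~\eqref{eq:interp} gives
\begin{multline*}
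f(h(p)y)\doteq e(-t(p_0))\sum_\alpha\lambda_\alpha(p)\\
\times\sum_\tau e(-k\tau)\,e(t_\tau(p_\alpha))\,G_\tau(h(p_\alpha)y).
\end{multline*}
One DFT for each $\alpha$ gives the inner sums for all $k$. Each entry of the table of $f$ then costs $\Ot(1)$ ops. Thus \eqref{eq:encode} costs $\Ot(v)$ ops. It is used $O(d^2)$ times at each frame, and \eqref{eq:total} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:orth}
There is $\rho^\circ=\Ot(1)$, independent of the sets $J_b^\circ$, with the following property. Suppose that, at each inner frame, the points of $\bigcup_bJ_b^\circ$ are more than $\rho^\circ/Z$ apart modulo 1. If $f_1,f_2,f_3$ are encodings at the root of matrices $X_\cF,Y_\cF,U_\cF$, then
\[
\tr(f_1f_2f_3)\doteq\sum_{\cF}\tr(E_\cF^3)\,\tr(X_\cF Y_\cF U_\cF).
\]
\end{lemma}

\begin{proof}
Let $\sigma\ne\tau$ be two indices at an inner frame, and let $F,F'$ be encodings at the corresponding children. By \eqref{eq:unity},
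\[
Fu_\sigma^{-1}u_\tau F'=\sum_{\upsilon\in\cT}(W_\upsilon u_\sigma F^*)^*\,(W_\upsilon u_\tau F').
\]
The element $u_\sigma F^*$ is $t_\sigma$-tame, and $u_\tau F'$ is $t_\tau$-tame. By Lemma~\ref{lem:window}(c), every term has a negligible factor if $\rho^\circ$ is large enough. So when \eqref{eq:encode} is substituted in $\tr(f_1f_2f_3)$, only terms with cyclically matching indices remain, and the elements $u_\tau$ cancel in them. Repeating this down to the leaves gives the formula.
\end{proof}

\begin{proposition}\label{prop:lower}
$\Mat(n)$ reduces to $\Conv(n)$.
\end{proposition}

\begin{proof}
Give the weight $d^2$ to each leaf with $d\ge n^{\kappa-r\delta}$, and the weight 0 to the other leaves. At each inner frame, colour $\cT$ with $q=\Ot(1)$ colours, so that points of the same colour are more than $\rho^\circ/Z$ apart. Give each child $b$ the colour that is most frequent in $J_b$, and let $J_b^\circ$ be the points of $J_b$ of that colour. Then $\#J_b^\circ\approx K$.

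Working upwards from the leaves, keep at each frame only the children of one colour, namely the colour that carries the most remaining weight. Put $J_b^\circ=\emptyset$ for the other children. Each level loses a factor at most $q$ in weight. By Proposition~\ref{prop:size}, the remaining weight is $\gtrsim n^{D-r\delta}$, and each leaf has $d\lesssim n^\kappa$. So at least $n^{D-2\kappa-O(\delta)}$ leaves remain, each storing a matrix of size at least $n^{\kappa-O(\delta)}$. The hypothesis of Lemma~\ref{lem:orth} holds.

Given integer matrices $X_\cF$ and $Y_\cF$ at these leaves, compute their encodings $f_1,f_2$ by Lemma~\ref{lem:encode}. These are supported in a ball of radius $O(n\ell)$, so $f_1f_2$ is obtained by $\Ot(1)$ calls to $\Conv(n)$. Next apply the transpose of the encoding map to the function $y\mapsto(f_1f_2)(y^{-1})$. By Lemma~\ref{lem:orth}, this gives all entries of the matrices $\tr(E_\cF^3)X_\cF Y_\cF$ up to negligible errors. By \eqref{eq:E}, division and rounding recover the products $X_\cF Y_\cF$ exactly.

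Cutting into blocks splits $\Mat(n)$ into $n^{O(\delta)}$ batches of this kind, and $\delta$ is arbitrary.
\end{proof}

Propositions \ref{prop:upper} and~\ref{prop:lower} together give our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finitely generated infinite group of polynomial growth, of degree $D$, and let $\kappa=D-\mu/2$. For non-uniform Boolean circuits, and input integers bounded by $n$, the following two problems reduce to each other:
\begin{itemize}
\item the product of two elements of $\bZ[\Gamma]$ supported in $B_n$;
\item $\lceil n^{D-2\kappa}\rceil$ independent products of integer matrices of size $\lceil n^\kappa\rceil$.
\end{itemize}
\end{theorem}

\subsection{The exponent}\label{ssec:consequences}

\begin{theorem}\label{thm:exponent}
In the same setting, put $e_\Gamma=D+(\omega-2)\kappa$.

\emph{(a)} For every $\varepsilon>0$, $\Conv(n)$ has Boolean circuits of size $O(n^{e_\Gamma+\varepsilon})$. Moreover, $e_\Gamma\le D\omega/2$.

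\emph{(b)} If $\Conv(n)$ has Boolean circuits of size $O(n^{e'})$ with $e'<e_\Gamma$, then there is $\omega'<\omega$ such that $s\times s$ matrices with integer entries bounded by $s$ can be multiplied by Boolean circuits of size $O(s^{\omega'})$.

\emph{(c)} $\kappa=0$ if and only if $\Gamma$ is virtually abelian.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and $\kappa\le D/2$.

In (b), the size of the input gives $e'\ge D$. By Theorem~\ref{thm:main}, $\Mat(n)$ has circuits of size $O(n^{e'+\varepsilon})$. Given $s$, choose $n$ with $n^{e_\Gamma}$ about $s^\omega$, and put $q=\lceil s/n^\kappa\rceil$, so that $q^\omega=O(n^{D-2\kappa})$. A recursive bilinear algorithm for $q\times q$ block matrices reduces our product to $O(q^{\omega+\varepsilon})$ products of size $\lceil n^\kappa\rceil$. It uses $O(q^{\omega+\varepsilon}n^{2\kappa})$ further operations on numbers of $O(\log n)$ bits. The total size is $n^{e'+O(\varepsilon)}$, that is, $s^{\omega e'/e_\Gamma+O(\varepsilon)}$.

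For (c), $\mu=2D$ means that two commuting subspaces have degree $D$, hence are equal to $\fg$. This happens exactly when $\fg$ is abelian.
\end{proof}

\paragraph{Groups of class 2.}
Here we may assume that $V$ and $V'$ contain the central ideal $\fg_2$. So $2\kappa$ is the minimum of $\operatorname{codim}V+\operatorname{codim}V'$ over the pairs of subspaces of $\fg/\fg_2$ on which all forms $\xi([\cdot,\cdot])$ vanish. By the theorem of Fortin and Reutenauer \cite{FR}, this is the noncommutative rank of the space of these forms.

For $F_k$, two nonzero commuting subspaces of $\fg/\fg_2$ are the same line, so $2\kappa=k$ for $k\ge2$. The case $k=2$ is the Heisenberg group. For $k=3$, every form has rank at most 2, and yet the matrices have size $n^{3/2}$, not $n$. So the rank of a generic commutator form does not determine the exponent.

\paragraph{An example of class 3.}
In $UT_4(\bZ)$, the upper right $2\times2$ block is abelian of degree 8, so $\mu\ge16$. This block is its own centralizer, and also the centralizer of $\fg_2$. A subspace of degree 9 or 10 contains $\fg_2$, and its centralizer has degree at most 7 or 3, respectively. Hence $\mu=16$ and $\kappa=2$. This completes Table~\ref{tab}.

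\section{Conclusions, future work}

The equivalence between operators and matrices of \cite{BCL} has a counterpart in every group of polynomial growth, even when the modules needed for exact evaluation are missing. The number and the size of the matrices depend only on the degrees of the group and of its commuting subgroups.

Two restrictions remain. First, the circuits are non-uniform. We have not bounded the cost of finding the frames and the interpolation coefficients, and we have no implementation. Second, the algorithm relies on rounding, so it does not bound the tensor rank of the product. It is open whether a purely algebraic algorithm reaches the exponent $e_\Gamma$. The first case to decide seems to be that of three $q$-commuting variables with independent parameters.

The evaluation step uses little more than a nilpotent Lie ring with a norm satisfying $|[x,y]|=O(|x|\,|y|)$. In view of \cite{BGT}, one may therefore ask whether convolution on every finite approximate group with $N$ elements takes $N^{\omega/2+\varepsilon}$ operations.

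\begin{thebibliography}{99}\small
\bibitem{ABRS} M.~Aka, E.~Breuillard, L.~Rosenzweig, and N.~de Saxc\'e. Diophantine approximation on matrices and Lie groups. \emph{Geom. Funct. Anal.}, 28, 2018.
\bibitem{Bass} H.~Bass. The degree of polynomial growth of finitely generated nilpotent groups. \emph{Proc. London Math. Soc.}, 25, 1972.
\bibitem{Baum} U.~Baum. Existence and efficient construction of fast Fourier transforms on supersolvable groups. \emph{Comput. Complexity}, 1, 1991.
\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA}, 32, 1946.
\bibitem{BBH} A.~Benoit, A.~Bostan, and J.~van der Hoeven. Quasi-optimal multiplication of linear differential operators. In \emph{FOCS}, 2012.
\bibitem{BCL} A.~Bostan, F.~Chyzak, and N.~Le Roux. Products of ordinary differential operators by evaluation and interpolation. In \emph{ISSAC}, 2008.
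\bibitem{BS} K.~Bou-Rabee and D.~Studenmund. Full residual finiteness growths of nilpotent groups. \emph{Israel J. Math.}, 214, 2016.
\bibitem{Bourgain} J.~Bourgain. On triples in arithmetic progression. \emph{Geom. Funct. Anal.}, 9, 1999.
\bibitem{BGT} E.~Breuillard, B.~Green, and T.~Tao. The structure of approximate groups. \emph{Publ. Math. IH\'ES}, 116, 2012.
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 1973.
\bibitem{CDY} E.~Cand\`es, L.~Demanet, and L.~Ying. A fast butterfly algorithm for the computation of Fourier integral operators. \emph{Multiscale Model. Simul.}, 7, 2009.
\bibitem{CL} X.~Caruso and J.~Le Borgne. Fast multiplication for skew polynomials. In \emph{ISSAC}, 2017.
\bibitem{Cassels} J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
\bibitem{CY} Q.~Chen and K.~Ye. A quasi-optimal lower bound for skew polynomial multiplication. In \emph{ISSAC}, 2024.
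\bibitem{CD} A.~Chermak and A.~Delgado. A measuring argument for finite groups. \emph{Proc. Amer. Math. Soc.}, 107, 1989.
\bibitem{CG} L.~Corwin and F.~P. Greenleaf. \emph{Representations of Nilpotent Lie Groups and their Applications, Part~I}. Cambridge Univ. Press, 1990.
\bibitem{DR} A.~Dutt and V.~Rokhlin. Fast Fourier transforms for nonequispaced data. \emph{SIAM J. Sci. Comput.}, 14, 1993.
\bibitem{FR} M.~Fortin and C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.}, 52, 2004.
\bibitem{Gromov} M.~Gromov. Groups of polynomial growth and expanding maps. \emph{Publ. Math. IH\'ES}, 53, 1981.
\bibitem{Guivarch} Y.~Guivarc'h. Croissance polynomiale et p\'eriodes des fonctions harmoniques. \emph{Bull. Soc. Math. France}, 101, 1973.
\bibitem{vdH} J.~van der Hoeven. FFT-like multiplication of linear differential operators. \emph{J. Symbolic Comput.}, 33, 2002.
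\bibitem{KM} D.~Y. Kleinbock and G.~A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. \emph{Ann. of Math.}, 148, 1998.
\bibitem{MP} J.~C. McConnell and J.~J. Pettit. Crossed products and multiplicative analogues of Weyl algebras. \emph{J. London Math. Soc.}, 38, 1988.
\bibitem{OpenAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, vol.~II, 1978.
\bibitem{Saxce} N.~de Saxc\'e. Non-divergence in the space of lattices. \emph{Groups Geom. Dyn.}, 17, 2023.
\bibitem{SS} A.~Sch\"onhage and V.~Strassen. Schnelle Multiplikation gro\ss er Zahlen. \emph{Computing}, 7, 1971.
\bibitem{Umans} C.~Umans. Fast generalized DFTs for all finite groups. In \emph{FOCS}, 2019.
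\end{thebibliography}

\end{document}
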